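# An Asymptotically Tight Linear Round Lower Bound for Lovász–Schrijver SDP Relaxations of Bounded-Degree Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the semidefinite relaxations of Vertex Cover that the LS+ method of Lovász and Schrijver derives from the standard linear program, on graphs of maximum degree at most $\Delta$.

Schoenebeck, Trevisan and Tulsiani show that an integrality gap of $7/6-\varepsilon$ survives a linear number of rounds. Halperin's algorithm shows that after a single round the gap is at most $2-(2-o(1))\ln\ln\Delta/\ln\Delta$.

We prove that, for every sufficiently large $\Delta$, there are $c_\Delta>0$ and arbitrarily large graphs of maximum degree at most $\Delta$ on which the gap after $c_\Delta N$ rounds is at least
$$2-\frac{2\ln\ln\Delta+7}{\ln\Delta},$$
where $N$ is the number of vertices. Up to lower-order terms in $\Delta$, the worst-case gap after $c_\Delta N$ rounds is therefore the same as after one round.

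## 1 Introduction

The LS+ method of Lovász and Schrijver [LS91] strengthens a relaxation of a 0/1 program in rounds. One round, applied to the edge relaxation of Independent Set or Vertex Cover, is at least as strong as the Theta function. On a graph with $N$ vertices, $N$ rounds give the exact optimum. A gap that survives $\Omega(N)$ rounds thus applies even to members of the hierarchy that have exponential size.

Kleinberg and Goemans [KG98] and Charikar [Cha02] prove gaps of $2-o(1)$ for basic semidefinite relaxations of Vertex Cover. Georgiou, Magen, Pitassi and Tourlakis [GMPT10] extend this to $\Omega(\sqrt{\log N/\log\log N})$ rounds of LS+. Without the semidefinite constraint, a gap of $2-\varepsilon$ survives $\Omega_\varepsilon(N)$ rounds [STT07]; see also [ABLT06, CMM09].

For $\Omega_\varepsilon(N)$ rounds of LS+, Schoenebeck, Trevisan and Tulsiani [STT06] prove a gap of $7/6-\varepsilon$. Schoenebeck [Sch08] obtains the same factor in the stronger Lasserre hierarchy, and Pelleriti and Pokutta [PP26] obtain it for general semidefinite formulations of size $2^{o(N)}$. Tulsiani [Tul09] reaches the factor $1.36$ for $N^{\Omega(1)}$ Lasserre levels.

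On graphs of maximum degree $\Delta$, Halperin [Hal02] rounds the basic semidefinite relaxation with ratio $2-(2-o(1))\ln\ln\Delta/\ln\Delta$. Austrin, Khot and Safra [AKS11] show that this is optimal for polynomial time under the Unique Games Conjecture. Recent preprints of OpenAI [Ope26] prove that conjecture, as well as NP-hardness of every factor below 2. Polynomial-time reductions do not by themselves give bounds for linearly many rounds, however, and Unique Games has subexponential algorithms [ABS15]. These results leave open whether $o(N)$ rounds of LS+ can improve on Halperin's ratio.

### Our Result

We show that they cannot, apart from lower-order terms. For every large $\Delta$, the gap on graphs of maximum degree at most $\Delta$ can remain as large as $2-(2\ln\ln\Delta+7)/\ln\Delta$ after $c_\Delta N$ rounds (Theorem 8). Letting $\Delta$ grow replaces $7/6$ by $2$ in the theorem of [STT06]. Our main point is the dependence on the degree: both the order $\ln\ln\Delta/\ln\Delta$ and its coefficient 2 are optimal.

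The bound is one case of a result for every density (Theorem 7). For $0<a<1/2$ and $\Delta\ge1000$, there are graphs of maximum degree at most $\Delta$ on which the fractional independent set $(a,\dots,a)$ survives $\Omega_{a,\Delta}(N)$ rounds, although every independent set has density at most
$$3\,(100\ln\Delta/\Delta)^{1-2a}.$$
The exponent matches the rounding algorithm of Karger, Motwani and Sudan [KMS98]. Feige, Langberg and Schechtman [FLS04] proved that this exponent is tight for the basic vector relaxation. For large $\Delta$ we also get a gap of $\Omega(\Delta/\ln^2\Delta)$ for Independent Set after $\Omega_\Delta(N)$ rounds.

Our graphs are not explicit. The constant $c_\Delta$ is very small, because the proof uses Ramsey's theorem for hypergraphs. We make no claim about the Lasserre hierarchy.

The proof has two parts.

1. We show that one round of LS+ can be extended to linearly many, with arbitrarily small loss, if the graph and its protection matrix are *local* with respect to a sparse cubic graph. The closure operation in this argument follows the expansion correction of [AAT05, STT06, STT07]. Cutting locally sparse graphs at random goes back to [ABLT06, CMM09].
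2. We construct local instances with optimal parameters. Their vertices are words obtained by observing a random walk on the cubic graph at suitably distributed times.

The second part uses several ideas from elsewhere. The observation times have indistinguishable order statistics, in the sense of Gravin, Sun and Tang [GST23]. A theorem of Dodos, Tyros and Valettas [DTV23] then reduces the analysis to a product space, where we use reverse hypercontractivity [Bor82, MOS13]. In this respect the words play the role of the faces of a high-dimensional expander [DH24]. Our vectors resemble the hypercube vectors of [KG98, Cha02, GMPT10]. We sample vertices and edges as in [FLS04], and analyse the sample by the dense model argument of [Gow10, RTTV08].

## 2 The Lovász–Schrijver Method

### 2.1 Definitions

For a graph $G=(V,E)$, let $IS(G)$ be the cone of vectors $(y_0,y)\in\mathbb R\times\mathbb R^V$ such that $0\le y_v\le y_0$ for every vertex and $y_u+y_v\le y_0$ for every edge.

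**Definition 1.** A *protection matrix* for $(y_0,y)$ is a symmetric positive semidefinite matrix $Y$, indexed by $\{0\}\cup V$, whose row $Y_0$ and whose diagonal both equal $(y_0,y)$. For a cone $K$, the cone $N_+(K)$ consists of the vectors that have a protection matrix with $Y_u\in K$ and $Y_0-Y_u\in K$ for all $u\in V$. We write
$$P_r(G)=\{y:(1,y)\in N_+^r(IS(G))\}.$$

The sets $P_r(G)$ are convex and decrease with $r$. Let $\mathbf 1$ be the all-ones vector and $\alpha(G)$ the independence number. The map $y\mapsto\mathbf 1-y$ takes $P_r(G)$ onto the $r$-round relaxation of Vertex Cover [STT06, Lemma 2]. The integrality gap for Vertex Cover after $r$ rounds is therefore
$$\frac{|V|-\alpha(G)}{\min_{y\in P_r(G)}\sum_v(1-y_v)}.$$

Let $y\in[0,1)^V$, and let $Y$ be a protection matrix for $(1,y)$. We then also call $Y$ a protection matrix for $y$. Its *conditionings at $u$* are the vectors $z$ given by
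$$(1,z)=\frac{Y_0-Y_u}{1-y_u}\qquad\text{and, if }y_u>0,\qquad(1,z)=\frac{Y_u}{y_u}.$$
If $y_u=0$, then $Y_u=0$ by semidefiniteness. Hence $y\in P_{r+1}(G)$ whenever all conditionings of $Y$ lie in $P_r(G)$.

### 2.2 Fixing Coordinates

We need the following standard fact.

**Lemma 2.** *Let $y\in P_r(G)$.*

1. *Let $I$ be an independent set, and let $Z$ be disjoint from $I$ and contain all neighbors of $I$. If we change $y$ to 1 on $I$ and to 0 on $Z$, the result lies in $P_r(G)$.*
2. *If $0\le z\le y$, then $z\in P_r(G)$.*

*Proof.* Let $A$ be the linear map on $\mathbb R\times\mathbb R^V$ that replaces the coordinates in $I$ by $y_0$ and those in $Z$ by 0. It maps $IS(G)$ into itself.

Suppose that it maps $N_+^{r-1}(IS(G))$ into itself, and let $Y$ witness membership in $N_+^r(IS(G))$. Then $Y'=AYA^T$ is a protection matrix for $AY_0$. Each of $Y'_u$ and $Y'_0-Y'_u$ is one of $0$, $AY_0$, $AY_u$ and $A(Y_0-Y_u)$. All of these lie in $N_+^{r-1}(IS(G))$, so the first part follows by induction.

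For the second part, take $I=\emptyset$, put each $v$ with $y_v>0$ in $Z$ with probability $1-z_v/y_v$, and use convexity. $\square$

## 3 Overview of Our Result

We work over a cubic *base graph* $H$. All distances are measured in $H$, and $B(S,t)$ is the set of vertices within distance $t$ of $S$. We call $H$ *$(\eta,M)$-sparse* if every set of $t$ vertices, $1\le t\le M$, spans at most $(1+\eta)(t-1)$ edges.

**Definition 3 (Locality).** A graph $G$ is *$R$-local over $H$* if it comes with maps $\pi:V(G)\to V(H)$ and $\sigma:V(G)\to\{\pm1\}$ such that, for every edge $uv$ of $G$, some walk in $H$ from $\pi(u)$ to $\pi(v)$ has length $j\le R$ with
$$(-1)^j=-\sigma(u)\sigma(v).$$
A protection matrix $Y$ for $y$ is *$R$-local* if all its conditionings lie in $P_0(G)$, and $Y_{uv}=y_uy_v$ whenever $\operatorname{dist}(\pi(u),\pi(v))>R$.

The parity condition makes $G$ bipartite over any part of $H$ that looks like a tree. The condition on $Y$ says that conditioning at $u$ changes nothing far from $\pi(u)$.

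**Lemma 4 (Main).** *For all $0<a<b<1/2$ and every integer $R\ge1$, there are $\eta,\beta>0$ with the following property. Let $H$ be cubic and $(\eta,M)$-sparse, and let $G$ be $R$-local over $H$. If $b\mathbf 1$ has an $R$-local protection matrix, then $a\mathbf 1\in P_{\lfloor\beta M\rfloor}(G)$.*

The next lemma supplies the instances. It is essential that $R$ does not depend on $H$.

**Lemma 5.** *For every $\Delta\ge1000$ and every rational $b\in(0,1/2)$, there are integers $R$ and $A$ with the following property. Let $H$ be a cubic graph on $n$ vertices, with $n$ sufficiently large, whose adjacency eigenvalues are all at least $-2.9$. Then there is a graph $G$ on $N$ vertices, $n\le N\le An$, such that*

- *$G$ has maximum degree at most $\Delta$;*
- *$\alpha(G)\le2\,(100\ln\Delta/\Delta)^{1-2b}N$;*
- *$G$ is $R$-local over $H$, and $b\mathbf 1$ has an $R$-local protection matrix.*

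Random cubic graphs can serve as the base.

**Lemma 6.** *For every $\eta>0$ there is $\gamma>0$ such that, for all large even $n$, some cubic graph on $n$ vertices is $(\eta,\gamma n)$-sparse and has all eigenvalues at least $-2.9$.*

We prove Lemma 4 in Section 4, Lemma 5 in Section 5, and Lemma 6 in Appendix A. Together they give our lower bounds.

**Theorem 7.** *For every $0<a<1/2$ and every $\Delta\ge1000$, there is $c>0$ such that, for infinitely many $N$, some graph $G$ with $N$ vertices and maximum degree at most $\Delta$ satisfies*
$$a\mathbf 1\in P_{\lfloor cN\rfloor}(G)\qquad\text{and}\qquad\alpha(G)\le3\left(\frac{100\ln\Delta}{\Delta}\right)^{1-2a}N.$$

*Proof.* Choose a rational $b\in(a,1/2)$ so close to $a$ that the bound on $\alpha(G)$ in Lemma 5 implies the one stated here. Take $R,A$ from Lemma 5, then $\eta,\beta$ from Lemma 4, and then $\gamma$ and $H$ from Lemma 6. The graph $G$ of Lemma 5 satisfies $a\mathbf 1\in P_{\lfloor\beta\gamma n\rfloor}(G)$, so $c=\beta\gamma/A$ works. $\square$

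**Theorem 8.** *For every sufficiently large $\Delta$ there is $c_\Delta>0$ such that, for infinitely many $N$, some graph with $N$ vertices and maximum degree at most $\Delta$ has Vertex Cover integrality gap at least*
$$2-\frac{2\ln\ln\Delta+7}{\ln\Delta}$$
*after $\lfloor c_\Delta N\rfloor$ rounds of LS+. Conversely, after one round, every graph of maximum degree at most $\Delta$ has gap at most $2-(2-o(1))\ln\ln\Delta/\ln\Delta$, where $o(1)$ refers to $\Delta\to\infty$.*

*Proof.* Put $L=\ln\Delta$ and $x=\ln L/L$, and apply Theorem 7 with $1-2a=x$. Since $\Delta^{-x}=1/L$ and $(100L)^x=1+o(1)$, we have $\alpha(G)\le(3+o(1))N/L$. The relaxation has value at most $(1-a)N=(1+x)N/2$. For large $\Delta$ the gap is therefore at least
$$\frac{2}{1+x}\left(1-\frac{3+o(1)}{L}\right)\ge2-2x-\frac7L.$$
The converse is Halperin's bound [Hal02]. We include a proof in Appendix B. $\square$

For Independent Set, take $a=1/\ln\Delta$ in Theorem 7. Then $\alpha(G)\le300e^2N\ln\Delta/\Delta$, so the gap after $\Omega_\Delta(N)$ rounds is at least $\Delta/(300e^2\ln^2\Delta)$.

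## 4 The Prover Algorithm

In this section we prove Lemma 4. Put $\omega=(1/2-b)/4$. Choose an integer $D\ge2$ so large that, with $\ell=(D+2)R$,
$$(1-\omega)^{D-2}\le\frac{b-a}{\ell}.\tag{1}$$
This is possible because the left side decays exponentially in $D$. Set
$$\eta=\min\left\{\frac1{4\ell},\ \frac{2\omega}{3^{3R+1}}\right\},\qquad\beta=\frac1{6\ell\cdot3^{\ell+1}},\qquad r=\lfloor\beta M\rfloor.$$
We may assume $r\ge1$. A ball of radius $t$ around a vertex of $H$ contains at most $3^{t+1}$ vertices and at most $3^{t+1}$ edges.

### 4.1 Some Intuition

Think of a prover who presents a protection matrix, and of an adversary who picks one of its conditionings. The prover must then continue from that conditioning.

A conditioning at $u$ disturbs the solution only near $\pi(u)$. There the graph is bipartite, so the prover can replace the disturbed values by an actual random independent set. To separate this set from the rest of the solution, the prover puts a wall of zeros at a random distance.

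The independent set has density about $1/2$, which exceeds $b$. If the distance to the wall is geometrically distributed, this surplus pays for the wall. The distribution has to be truncated, and the truncation leaves an exponentially small deficit. We cover it by raising the solution slightly, from $a$ toward $b$, near the part of $H$ that has been used. A vertex is charged only when its distance to that part decreases, so it is charged at most $\ell$ times, however many rounds are played.

### 4.2 Fractional Solutions and Protection Matrices

For $S\subseteq V(H)$, let $d_S(v)=\operatorname{dist}(\pi(v),S)$, with $d_\emptyset(v)=\infty$. Define
$$y^S_v=\begin{cases}0&\text{if }d_S(v)\le R,\\[2pt] b-(b-a)\dfrac{\min\{d_S(v),\ell\}}{\ell}&\text{otherwise.}\end{cases}$$
Thus $0\le y^S\le b\mathbf 1$ and $y^\emptyset=a\mathbf 1$.

**Claim 9.** *Every $y$ with $0\le y\le b\mathbf 1$ has a protection matrix whose conditionings $z$ at any vertex $u$ satisfy:*

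- *$z\in P_0(G)$;*
- *$z_v=y_v$ if $\operatorname{dist}(\pi(u),\pi(v))>R$;*
- *$z_v=0$ if $y_v=0$.*

*Proof.* Let $X$ be the $R$-local protection matrix for $b\mathbf 1$, and let $t_v=y_v/b$. Let $Y$ have $(1,y)$ as its row 0, its column 0 and its diagonal, and put $Y_{uv}=t_ut_vX_{uv}$ for distinct vertices $u,v$.

We obtain $Y$ from $X$ by scaling row and column $v$ by $t_v$ and then adding $bt_v(1-t_v)\ge0$ to the diagonal entry, for each $v$. So $Y$ is positive semidefinite. The last two properties follow directly from the definition of $Y$ and the locality of $X$.

For the first property, compare $Y_u$ with $t_uX_u$, and compare $Y_0-Y_u$ with
$$X_0-t_uX_u=(1-t_u)X_0+t_u(X_0-X_u).$$
In each case the second vector lies in $IS(G)$. The first vector is nonnegative, is coordinatewise at most the second, and has the same coordinate 0. Hence it lies in $IS(G)$ too. $\square$

### 4.3 Correcting the Used Set

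Call $S\subseteq V(H)$ *closed* if every $x$ with $0<\operatorname{dist}(x,S)\le\ell$ has exactly one neighbor $x'$ with $\operatorname{dist}(x',S)\le\operatorname{dist}(x,S)$.

If $S$ is closed, each vertex of $B(S,\ell)$ has a unique nearest vertex in $S$, which we call its *root*. Adjacent vertices of $B(S,\ell)\setminus S$ have the same root.

Let $e(S)$ be the number of edges spanned by $S$, and put
$$\Phi(S)=|S|+2\ell\,(|S|-e(S)).$$
If $|S|\le M$, sparsity gives $\Phi(S)\ge(1-2\ell\eta)|S|\ge|S|/2$. Call $S$ *$t$-good* if it is closed, $|S|\le6\ell t$, and $\Phi(S)\le3\ell t$. The empty set is 0-good. By the choice of $\beta$, every $t$-good set with $t\le r$ satisfies $|B(S,\ell)|\le M$.

**Lemma 10.** *If $S$ is $t$-good, $t<r$, and $h\in V(H)$, then some $(t+1)$-good set contains $S\cup\{h\}$.*

*Proof.* Adding $h$ increases $\Phi$ by at most $1+2\ell\le3\ell$. So the resulting set satisfies both numerical conditions for $t+1$.

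Suppose that the current set is not closed. Give every vertex outside it, at finite distance from it, a *parent*: a neighbor that is closer to the set. Some vertex $x$ at distance between 1 and $\ell$ has a neighbor $x''$, other than its parent, that is no farther from the set than $x$. Add $x$, $x''$ and all their ancestors.

This adds $j$ vertices, where $1\le j\le2\ell$. It adds at least $j+1$ edges, namely the parent edge of each added vertex and the edge $xx''$. Hence $\Phi$ does not increase. The new set has size at most $6\ell(t+1)+2\ell\le8\ell r\le M$. By sparsity its size is then at most $2\Phi\le6\ell(t+1)$.

Both numerical conditions are thus preserved, and we repeat until the set is closed. $\square$

### 4.4 The Output of the Prover Algorithm

**Lemma 11.** *Let $z$ be a conditioning at $u$ of the matrix that Claim 9 gives for $y^S$. Let $S'\supseteq S\cup\{\pi(u)\}$ be closed, with $|B(S',\ell)|\le M$. If $y^{S'}\in P_j(G)$, then $z\in P_j(G)$.*

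*Proof.* We construct a random vector $x\in P_j(G)$ with $\mathbb E x\ge z$. The lemma then follows from convexity and Lemma 2.

Write $d=d_S$ and $d'=d_{S'}$, so that $d'\le d$. Call a vertex $v$ of $G$ *new* if $d'(v)<\ell$ and $d'(v)<d(v)$. Equivalently, $d'(v)<\ell$ and the root of $\pi(v)$ in $S'$ is not in $S$. We make three independent random choices.

*The wall.* Choose $T\in\{2R,3R,\dots,DR\}$ with $\Pr[T\ge iR]=(1-\omega)^{i-2}$ for $2\le i\le D$. A new vertex $v$ is *inner* if $d'(v)\le T$, and is *in the wall* if $T<d'(v)\le T+R$. All other vertices, new or not, are *outer*.

No inner vertex $v$ is adjacent to an outer vertex $v'$ with $y^{S'}_{v'}>0$. To see this, take a walk of length at most $R$ from $\pi(v')$ to $\pi(v)$. It avoids $S'$, because $d'(v')>R$. It stays within distance $T+R<\ell$ of $S'$, because $v$ is inner. Its endpoints therefore have the same root. So $v'$ is new and $d'(v')\le T+R$, which means that $v'$ is not outer.

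*The forest.* Edmonds' theorem [Edm71] states that a nonnegative vector on the edges of a graph is a convex combination of forests if its sum over the edges spanned by each nonempty vertex set $W$ is at most $|W|-1$. Apply it to the constant vector $1/(1+\eta)$ on $H[B(S',\ell)]$. We get a random forest $F$ that misses each edge with probability at most $\eta$.

Condition $F$ on containing all edges spanned by $B(\pi(u),3R)$. This event fails with probability at most $3^{3R+1}\eta\le2\omega\le1/2$.

Call a vertex $v$ with $d'(v)\le DR$ *safe* if $F$ contains all edges spanned by $B(\pi(v),R)$. Under the conditioned distribution, each such vertex is safe with probability at least $1-4\omega$. It is always safe if $\pi(v)\in B(\pi(u),2R)$.

Take a proper 2-coloring $\chi:B(S',\ell)\to\{\pm1\}$ of $F$, and give each safe vertex $v$ the color $\sigma(v)\chi(\pi(v))$. Adjacent safe vertices get opposite colors, because the walk of Definition 3 lies in $F$.

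*The threshold.* Let $\tilde z_v=z_v$ if $\pi(v)\in B(\pi(u),2R)$, and let $\tilde z_v=1/2$ otherwise. Then $\tilde z\in P_0(G)$. Indeed, if one endpoint of an edge lies over the complement of this ball, then the other lies over the complement of $B(\pi(u),R)$, where $z\le b<1/2$.

Choose $\theta$ uniformly in $[0,1]$. Let $I$ consist of the safe inner vertices $v$ that have color $+1$ and $\theta<\tilde z_v$, or color $-1$ and $\theta>1-\tilde z_v$. The edge constraints for $\tilde z$ show that $I$ is independent.

Now let $x$ equal 1 on $I$, agree with $y^{S'}$ on the outer vertices, and vanish elsewhere. By the property of the wall and Lemma 2, $x\in P_j(G)$. We check that $\mathbb Ex_v\ge z_v$ in four cases.

1. *The vertex $v$ is not new.* Then $x_v=y^{S'}_v=y^S_v$. This equals $z_v$ unless $\pi(v)\in B(\pi(u),R)$. In that case $d(v)=d'(v)\le R$, so $y^S_v=0$ and $z_v=0$.

2. *The vertex $v$ is new and $\pi(v)\in B(\pi(u),2R)$.* Then $v$ is always inner and safe, so $\mathbb Ex_v=\tilde z_v=z_v$.

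In the remaining two cases $v$ is new and $\pi(v)\notin B(\pi(u),2R)$, so $z_v=y_v^S$. Let $p_{\rm in}$ and $p_{\rm wall}$ be the probabilities that $v$ is inner and that it is in the wall. Then
$$\Pr[v\in I]\ge\tfrac12(1-4\omega)\,p_{\rm in}=(b+2\omega)\,p_{\rm in}.$$

3. *We have $d'(v)\le2R$.* Then $p_{\rm in}=1$, so $\mathbb Ex_v\ge b\ge z_v$.

4. *We have $iR<d'(v)\le(i+1)R$ with $i\ge2$.* If $i<D$, then $p_{\rm in}=(1-\omega)^{i-1}$ and $p_{\rm wall}=\omega(1-\omega)^{i-2}$. If $i\ge D$, then $p_{\rm in}=0$ and $p_{\rm wall}\le(1-\omega)^{D-2}$. In either case (1) gives
$$p_{\rm wall}\le2\omega p_{\rm in}+\frac{b-a}{\ell}.$$
Since $v$ is new and $d'(v)>R$, we have $y^{S'}_v\ge y^S_v+(b-a)/\ell$. Using $y_v^{S'}\le b$, we conclude that
$$\mathbb Ex_v\ge(b+2\omega)p_{\rm in}+y^{S'}_v(1-p_{\rm in}-p_{\rm wall})\ge y^{S'}_v+2\omega p_{\rm in}-p_{\rm wall}\ge y^S_v=z_v.\qquad\square$$

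### 4.5 Putting Everything Together

We show, by downward induction on $t\le r$, that $y^S\in P_{r-t}(G)$ for every $t$-good set $S$. For $t=r$ this holds because $y^S\le b\mathbf 1$ and $b<1/2$.

Let $t<r$, and let $z$ be a conditioning at $u$ of the matrix of Claim 9 for $y^S$. Lemma 10 gives a $(t+1)$-good set $S'\supseteq S\cup\{\pi(u)\}$. By induction $y^{S'}\in P_{r-t-1}(G)$, and so $z\in P_{r-t-1}(G)$ by Lemma 11. This holds for every conditioning, hence $y^S\in P_{r-t}(G)$.

Taking $S=\emptyset$ proves Lemma 4. $\square$

## 5 The Graphs

In this section we prove Lemma 5. Put
$$\rho=\frac b{1-b},\qquad\kappa=\frac2{1-\rho},\qquad\delta=\left(\frac{100\ln\Delta}{\Delta}\right)^{1-2b}.$$
Note that $\kappa-1=1/(1-2b)$ and $e/\Delta\le\delta<1$. Fix $\zeta\in(0,\delta)$ so small that
$$(\delta-\zeta)^\kappa-5\zeta\ge\delta^\kappa/2.\tag{2}$$

The vertices of $G$ will be words of length $k$. Adjacent words will have opposite letters in $\rho k$ positions and different letters, even up to sign, in the others. We first show that such pairs of words behave like $\rho$-correlated points of a product space.

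### 5.1 An Inequality for Product Spaces

For $0<p<1$, write $\|f\|_p=(\mathbb Ef^p)^{1/p}$. The following inequality is Borell's [Bor82] in the case of a uniform bit. For general spaces, Mossel, Oleszkiewicz and Sen [MOS13] obtain a slightly smaller value of $p$. We give a proof because the exact value determines the exponent in Theorem 7.

**Lemma 12.** *Let $p=1-\rho$. For bounded functions $f,g\ge0$ on any probability space,*
$$\rho\,\mathbb E[fg]+p\,\mathbb Ef\,\mathbb Eg\ge\|f\|_p\|g\|_p.$$

*Proof.* Let $\psi(u)=\frac1\rho\left(u-1-\frac{u^p-1}{p}\right)$. This function is nonnegative on $[0,\infty)$, vanishes at 1, and has derivative $(1-u^{-\rho})/\rho$. We claim that
$$(u-1)(v-1)+\psi(u)+\psi(v)\ge0\qquad(u,v\ge0).\tag{3}$$

By symmetry, only the case $u=1+x$, $v=1-y$ with $x\ge0$ and $0\le y\le1$ needs proof. The increasing function $x\mapsto\psi'(1+x)$ has inverse $y\mapsto(1-\rho y)^{-1/\rho}-1$. For $0\le y<1$,
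$$(1-\rho y)^{-1/\rho}-1=\sum_{i\ge1}\frac{y^i}{i!}\prod_{j=1}^{i-1}(1+j\rho)\le\sum_{i\ge1}\frac{y^i}{i!}\prod_{j=1}^{i-1}(j+\rho)=-\psi'(1-y).$$
Young's inequality for a function and its inverse now gives $xy\le\psi(1+x)+\psi(1-y)$, which is (3).

We may normalize so that $\mathbb Ef^p=\mathbb Eg^p=1$. Substituting $f,g$ in (3), multiplying by $\rho$ and taking expectations gives
$$\rho\,\mathbb E[fg]+p\,(\mathbb Ef+\mathbb Eg-1)\ge1.$$
Jensen's inequality gives $\mathbb Ef,\mathbb Eg\ge1$, so $\mathbb Ef\,\mathbb Eg\ge\mathbb Ef+\mathbb Eg-1$. $\square$

**Lemma 13.** *Let $k$ be sufficiently large in terms of $\rho$ and $\zeta$, with $s=\rho k$ an integer. Let $\xi$ be uniform in $[0,1]^k$, and let $C$ be a uniformly random $s$-subset of $[k]$. Let $\xi'$ agree with $\xi$ on $C$ and have fresh uniform coordinates elsewhere. Then all measurable $f,g:[0,1]^k\to[0,1]$ satisfy*
$$\mathbb E[f(\xi)g(\xi')]\ge(\mathbb Ef\,\mathbb Eg)^{\kappa/2}-\zeta.$$

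*Proof.* Suppose first that each index belongs to $C$ independently with probability $\rho$. Applying Lemma 12 to one coordinate at a time gives
$$\mathbb E[f(\xi)g(\xi')]\ge\|f\|_p\|g\|_p\ge(\mathbb Ef\,\mathbb Eg)^{1/p},$$
where the last step uses $f^p\ge f$ and $g^p\ge g$. Here $1/p=\kappa/2$.

For either distribution of $C$, the Efron–Stein decompositions $f=\sum_Sf_S$ and $g=\sum_Sg_S$ give
$$\mathbb E[f(\xi)g(\xi')]=\sum_{S\subseteq[k]}\Pr[S\subseteq C]\,\langle f_S,g_S\rangle,\qquad\sum_S|\langle f_S,g_S\rangle|\le1.$$
For $|S|=j$, the probability $\Pr[S\subseteq C]$ is $\rho^j$ in the independent case. For a uniform $s$-subset it lies in $[0,\rho^j]$, and it tends to $\rho^j$ when $j$ is fixed and $k\to\infty$. Since $\rho^j\to0$, the two probabilities differ by at most $\zeta$ for all $j$ once $k$ is large. $\square$

From now on we fix such a $k$, and $s=\rho k$. Note that $1\le s<k$.

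### 5.2 Words Read from a Random Walk

Distributions of the following kind are constructed explicitly in [GST23]. We only need their existence, and we claim no novelty for the short argument below.

**Lemma 14.** *For every $m$ there is a finitely supported distribution on sequences of positive integers $t_1<\dots<t_m$, with consecutive differences at least $m$, that has the following property. For any $J,J'\subseteq[m]$ of equal size, the laws of $(t_j)_{j\in J}$ and $(t_j)_{j\in J'}$ are within $1/m$ in total variation.*

*Proof.* Consider the following game, for a large integer $W$. One player chooses an $m$-subset $t$ of $[W]$. For each pair $(J,J')$ of equal size, the other chooses a function $f_{J,J'}$ from the $|J|$-subsets of $[W]$ to $[0,1]$. The first player pays
$$\sum_{J,J'}\big(f_{J,J'}(t_J)-f_{J,J'}(t_{J'})\big).$$

Let $W$ be large enough in terms of $m$. By Ramsey's theorem, for every choice of functions there is an $m$-set on whose subsets each function varies by at most $4^{-m}/m$. By the minimax theorem, some distribution on $t$ has expected payment at most $1/m$ against all choices of functions.

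The largest expected payment is the sum of the total variation distances in question. Multiplying all the $t_j$ by $m$ finishes the proof. $\square$

Let $(w_t)_{t\ge0}$ be the following walk on $V(H)\times\{\pm1\}$, started from the uniform distribution. With probability $1/2$ it stays in place. Otherwise it moves to a random neighbor in $H$ and flips its sign. The uniform distribution is stationary.

For an integer $q$, a *letter* is a triple $(h,\epsilon,\tau)\in V(H)\times\{\pm1\}\times[q]$, and we call $\tau$ its *tag*. A *word* is a sequence of $k$ letters. The negative of a letter or word is obtained by flipping all its signs.

Let $m\ge2k$. Independently of the walk, choose times $t_1,\dots,t_m$ as in Lemma 14 and independent uniform tags $\tau_1,\dots,\tau_m$. Put $x_j=(w_{t_j},\tau_j)$. For a $k$-subset $J\subseteq[m]$, let $x_J$ be the word $(x_j)_{j\in J}$. For an $s$-subset $C\subseteq[k]$, put
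$$J_0=\{2i-1:i\in[k]\},\qquad J_C=\{2i-1:i\in C\}\cup\{2i:i\in[k]\setminus C\}.$$
The words $x_{J_0}$ and $x_{J_C}$ agree in the positions of $C$. Throughout, $C$ is uniformly distributed.

A random array $(X_J)$, indexed by the $k$-subsets of $[m]$, is *$\varepsilon$-spreadable* if its subarrays on any two index sets of equal size, identified in increasing order, have laws within $\varepsilon$ in total variation. We use the following special case of [DTV23, Theorem 1.5].

**Theorem 15 (Dodos, Tyros, Valettas).** *For every $k$ and $\varepsilon>0$, the following holds for all sufficiently large $m$. Let $(X_J)$ be a $(1/m)$-spreadable array, indexed by the $k$-subsets of $[m]$, with values in $\{0,1\}^2$. Then there is a Borel function $\Psi:[0,1]^{k+1}\to\{0,1\}^2$ such that $(X_J)_{J\subseteq[2k]}$ is within total variation distance $\varepsilon$ of*
$$\big(\Psi(\xi_0,\xi_{j_1},\dots,\xi_{j_k})\big)_{\{j_1<\dots<j_k\}\subseteq[2k]},$$
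*where $\xi_0,\xi_1,\dots,\xi_{2k}$ are independent and uniform in $[0,1]$.*

**Lemma 16.** *Let $m$ be sufficiently large in terms of $k$, $\rho$ and $\zeta$. For every cubic $H$ with eigenvalues at least $-2.9$, every $q$, and every function $f$ from words to $[0,1]$,*
$$\mathbb E\big[f(x_{J_0})\,f(-x_{J_C})\big]\ge\big(\mathbb Ef(x_{J_0})\big)^\kappa-2\zeta.$$

*Proof.* Given the letters $x_1,\dots,x_m$, choose independent bits $A_J$ and $B_J$ with means $f(x_J)$ and $f(-x_J)$, for all $k$-subsets $J$. The array $(A_J,B_J)$ is $(1/m)$-spreadable by Lemma 14.

Apply Theorem 15 with a small $\varepsilon$, and write $\Psi=(\Psi_1,\Psi_2)$. Let $\phi_1(\xi_0)$ and $\phi_2(\xi_0)$ be the means of $\Psi_1$ and $\Psi_2$ given $\xi_0$. We first show that these means are close.

Let $J=\{1,\dots,k\}$ and $J'=\{k+1,\dots,2k\}$, and put $g(x)=f(x)-f(-x)$. Fix the times. Given $w_{t_k}$ and $w_{t_{k+1}}$, the variables $g(x_J)$ and $g(x_{J'})$ are independent. Their conditional means are functions of $w_{t_k}$ and of $w_{t_{k+1}}$, respectively. Both functions are bounded by 1 in absolute value, and both are odd in the sign.

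On odd functions, the transition operator of the walk has eigenvalues $(1-\lambda/3)/2\in[0,0.99]$, where $\lambda$ ranges over the eigenvalues of $H$. Since $t_{k+1}-t_k\ge m$,
$$\mathbb E[(A_J-B_J)(A_{J'}-B_{J'})]=\mathbb E[g(x_J)g(x_{J'})]\le0.99^m.$$
In the array defined by $\Psi$, the same expectation equals $\mathbb E(\phi_1-\phi_2)^2$, because $J$ and $J'$ are disjoint. Hence $\mathbb E(\phi_1-\phi_2)^2\le0.99^m+2\varepsilon$, and
$$\mathbb E\min\{\phi_1,\phi_2\}\ge\mathbb Ef(x_{J_0})-\varepsilon-\sqrt{0.99^m+2\varepsilon}.\tag{4}$$

The tuples $(\xi_j)_{j\in J_0}$ and $(\xi_j)_{j\in J_C}$ have exactly the joint law of Lemma 13. We apply that lemma for each value of $\xi_0$, and then Jensen's inequality:
$$\mathbb E[f(x_{J_0})f(-x_{J_C})]=\mathbb E[A_{J_0}B_{J_C}]\ge\mathbb E(\phi_1\phi_2)^{\kappa/2}-\zeta-\varepsilon\ge\big(\mathbb E\min\{\phi_1,\phi_2\}\big)^\kappa-\zeta-\varepsilon.$$
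By (4), it suffices to take $\varepsilon$ small and then $m$ large. $\square$

Fix such an $m$ with $m\ge1/\zeta$. Fix an integer $R$ such that all possible times are at most $R/2$. Neither depends on $H$ or on $q$.

### 5.3 Sampling the Graph

Write a word as $(v,\tau)$, where $v\in(V(H)\times\{\pm1\})^k$ is its *walk part* and $\tau\in[q]^k$ lists its tags. Let $\mu$ be the law of the walk part of $x_{J_0}$, and let $\mathcal V$ be its support.

The times take finitely many values, and each possible trajectory up to time $R/2$ has probability at least $6^{-R}/(2n)$. So there is a constant $B$, independent of $H$ and $q$, such that
$$\mu(v)\ge\frac1{Bn}\quad(v\in\mathcal V),\qquad|\mathcal V|\le Bn.$$

Consider the joint law of the walk parts of $x_{J_0}$ and $-x_{J_C}$, for a fixed $C$. Its first marginal is $\mu$. Its second marginal $\mu'$ is within $1/m\le\zeta$ of $\mu$, by Lemma 14 and sign symmetry. Multiply the mass of each pair $(v,v')$ in its support by $\min\{1,\mu(v')/\mu'(v')\}$. This removes total mass at most $\zeta$, and leaves a measure $\nu_C$ on $\mathcal V\times\mathcal V$ with both marginals at most $\mu$.

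For a family $\varphi=(\varphi_C)$ of functions $\varphi_C:\mathcal V\times[q]^C\to\mathbb R$, define
$$Q(\varphi)=\mathbb E_C\sum_{v,v'}\nu_C(v,v')\,\mathbb E_z\big[\varphi_C(v,z)\varphi_C(v',z)\big],\qquad\|\varphi\|=\mathbb E_C\sum_v\mu(v)\,\mathbb E_z|\varphi_C(v,z)|,$$
where $z$ is uniform in $[q]^C$.

A function $f:\mathcal V\times[q]^k\to[0,1]$ defines a family $\bar f$, in which $\bar f_C(v,z)$ is the average of $f(v,\tau)$ over all $\tau$ with $\tau_C=z$. Extending $f$ by zero to all words, Lemma 16 gives
$$Q(\bar f)\ge(\mathbb Ef)^\kappa-3\zeta.\tag{5}$$
Here and below, expectations over words are taken under the law of $x_{J_0}$.

Let $q$ be a perfect square, sufficiently large in terms of $B,k,\zeta,\Delta$, and put
$$N_0=n\,q^{s+1/2}.$$
This sample size is large enough to imitate the distribution on any $s$ tags, and small enough that agreement in $s+1$ positions is rare.

Sample independent words $X_1,\dots,X_{N_0}$ from the law of $x_{J_0}$. Define
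$$\mathrm w\big((v,\tau),(v',\tau')\big)=\mathbb E_C\left[\frac{\nu_C(v,v')}{\mu(v)\mu(v')}\;q^s\,\mathbf 1_{\tau_C=\tau'_C}\right].$$
Independently for each ordered pair $i\ne j$, put in the edge $\{i,j\}$ with probability $\Delta\,\mathrm w(X_i,X_j)/(16N_0)$. Since $\mathrm w\le Bnq^s$, this number is at most 1 for large $q$. Call the resulting graph $G_0$.

If $\mathrm w(x,x')>0$, then $x$ and $x'$ have opposite letters in at least $s$ positions. In particular, $\mathrm w(x,x)=0$.

**Claim 17.** *With probability $1-o(1)$ as $n\to\infty$, we have $\alpha(G_0)\le\delta N_0$.*

*Proof.* For $U\subseteq[N_0]$, define
$$\varphi^U_C(v,z)=\frac{q^s}{N_0\,\mu(v)}\,\big|\{i\in U:X_i\text{ has walk part }v\text{ and tags }z\text{ on }C\}\big|.$$
Expanding the definitions gives $\sum_{i,j\in U}\mathrm w(X_i,X_j)=N_0^2\,Q(\varphi^U)$. So, given the words,
$$\Pr[U\text{ is independent}]\le\exp\big(-\Delta N_0\,Q(\varphi^U)/16\big).\tag{6}$$
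We bound $Q(\varphi^U)$ from below by approximating $\varphi^U$ with a family of the form $\bar f$.

A *test* is a family $g=(g_C)$ of functions $\mathcal V\times[q]^C\to[-1,1]$. Put $\hat g(v,\tau)=\mathbb E_C\,g_C(v,\tau_C)$, and let $\hat g_+=\max\{\hat g,0\}$. With probability $1-o(1)$, all tests satisfy
$$\frac1{N_0}\sum_{i=1}^{N_0}\hat g_+(X_i)\le\mathbb E\,\hat g_++\zeta.\tag{7}$$
Indeed, a test has at most $2^kBnq^s$ entries. So the tests have a $(\zeta/4)$-net, in the maximum norm, of size at most $(1+8/\zeta)^{2^kBnq^s}$. For each test in the net, Hoeffding's inequality bounds the probability of a deviation exceeding $\zeta/2$ by $\exp(-\zeta^2N_0/2)$. Since $N_0=\sqrt q\cdot nq^s$, a union bound applies when $q$ is large.

Assume (7), and fix $U$. By the minimax theorem, with $f$ ranging over $[0,1]$-valued functions and $g$ over tests,
$$\min_f\|\varphi^U-\bar f\|=\max_g\min_f\left(\frac1{N_0}\sum_{i\in U}\hat g(X_i)-\mathbb E[\hat gf]\right)=\max_g\left(\frac1{N_0}\sum_{i\in U}\hat g(X_i)-\mathbb E\,\hat g_+\right)\le\zeta.$$
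Let $f$ attain the minimum. The constant test $g=1$ shows that $\mathbb Ef\ge|U|/N_0-\zeta$.

For real numbers $u,u'\ge0$ and $t,t'\in[0,1]$, we have $uu'\ge tt'-|u-t|-|u'-t'|$. Both marginals of $\nu_C$ are at most $\mu$, so this gives $Q(\varphi^U)\ge Q(\bar f)-2\zeta$. By (5) and (2),
$$Q(\varphi^U)\ge\delta^\kappa/2\qquad\text{whenever }|U|\ge\delta N_0.$$

Since $\delta^{\kappa-1}=100\ln\Delta/\Delta$, the right side of (6) is then at most $\exp(-3\delta N_0\ln\Delta)$. The number of sets of size $\lceil\delta N_0\rceil$ is at most $(e/\delta)^{\delta N_0+1}\le\Delta^{\delta N_0+1}$. A union bound completes the proof. $\square$

Say that two words *meet* in position $i$ if their $i$-th letters are equal up to sign. Delete from $G_0$ every vertex that has degree greater than $\Delta$, and every vertex whose word meets the word of another vertex in more than $s$ positions.

The mean of $\mathrm w$ in either argument is at most 1. So each vertex has expected degree at most $\Delta/8$, and it is deleted for the first reason with probability at most $1/8$.

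A random word meets a fixed word in $s+1$ specified positions with probability at most $q^{-s-1}/n$. This is because the tags are independent and each letter lies over a uniform vertex of $H$. So a vertex is deleted for the second reason with probability at most $2^k/\sqrt q\le1/8$.

By Markov's inequality, at least half of the vertices remain with probability at least $1/2$. For large $n$, fix an outcome in which this happens and the conclusion of Claim 17 holds. Let $G$ be the remaining graph and $N$ its number of vertices. Then $n\le N\le q^{s+1/2}n$, the maximum degree is at most $\Delta$, and $\alpha(G)\le2\delta N$.

### 5.4 The Positive Semidefinite Matrix

It remains to verify the last item of Lemma 5. For a vertex $u$ with word $((h_i,\epsilon_i,\tau_i))_{i\le k}$, put $\pi(u)=h_1$ and $\sigma(u)=\epsilon_1$. For each $i$, the trajectory that produced the word gives a walk in $H$ from $h_1$ to $h_i$, of some length $j\le R/2$ with $(-1)^j=\epsilon_1\epsilon_i$.

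If $uv$ is an edge, the two words have opposite letters in some position $i$. Concatenating the two walks gives a walk from $\pi(u)$ to $\pi(v)$ of length at most $R$, with the parity required by Definition 3. So $G$ is $R$-local over $H$. In the same way, two words that meet in any position satisfy $\operatorname{dist}(\pi(u),\pi(v))\le R$.

Associate with $u$ the unit vector $\mathbf e_u\in\mathbb R^{[k]\times V(H)\times[q]}$ that has entry $\epsilon_i/\sqrt k$ at $(i,h_i,\tau_i)$ for each $i$, and zeros elsewhere. Let $K(u,v)=\langle\mathbf e_u,\mathbf e_v\rangle$. This kernel has three properties.

1. We have $K(u,v)=0$ if $\operatorname{dist}(\pi(u),\pi(v))>R$, because the words do not meet.
2. We have $K(u,v)\ge-\rho$ for all $u,v$, because the words of distinct vertices meet in at most $s$ positions.
3. For every edge $vv'$ and every vertex $u$, we have $|K(u,v)+K(u,v')|\le1-\rho$.

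For the third property, note that $\mathbf e_v$ and $\mathbf e_{v'}$ cancel in $s$ positions. In each of the other $k-s$ positions the words of $v$ and $v'$ do not meet, so the word of $u$ meets at most one of them there.

Define
$$Y_{00}=1,\qquad Y_{0v}=Y_{v0}=b,\qquad Y_{uv}=b^2+b(1-b)K(u,v).$$
This is the Gram matrix of $(1,\mathbf 0)$ and the vectors $(b,\sqrt{b(1-b)}\,\mathbf e_v)$. It is therefore a protection matrix for $b\mathbf 1$. By the first property, $Y_{uv}=b^2$ when $\operatorname{dist}(\pi(u),\pi(v))>R$.

The two conditionings at $u$ are
$$z_v=b+(1-b)K(u,v)\qquad\text{and}\qquad z_v=b-bK(u,v).$$
Since $-\rho\le K\le1$ and $(1-b)\rho=b$, both take values in $[0,1]$. By the third property and $b<1-b$, both satisfy
$$z_v+z_{v'}\le2b+(1-b)(1-\rho)=1$$
on every edge $vv'$. Hence $Y$ is $R$-local, and Lemma 5 is proved. $\square$

## A Appendix: Proof of Lemma 6

Take a random cubic graph from the configuration model. With probability bounded away from zero, it is simple and has girth at least $2+2/\eta$ [Bol80]. Conditioned on being simple, its least eigenvalue is at least $-2\sqrt2-0.01>-2.9$ with probability $1-o(1)$ [Fri08].

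Let $\gamma<1/2$. Fix a set of $t\le\gamma n$ vertices, and let $j=\lceil(1+\eta/2)t\rceil$. If the set spans $j$ edges, then $j\le3t/2$, and some $j$ of its $3t$ half-edges are matched inside it by distinct edges. There are at most $8^t$ choices of these half-edges. Exposing their partners one at a time, each falls in the set with probability at most $3t/(3n-3t)\le2t/n$.

The probability that some set of $t\le\gamma n$ vertices spans at least $(1+\eta/2)t$ edges is therefore at most
$$\sum_{1\le t\le\gamma n}\left(\frac{en}t\right)^t8^t\left(\frac{2t}n\right)^{(1+\eta/2)t}=\sum_{1\le t\le\gamma n}\left(16e\left(\frac{2t}n\right)^{\eta/2}\right)^t.$$
Choose $\gamma$ so that $16e(2\gamma)^{\eta/2}\le1/2$. Then the sum is $o(1)$ by dominated convergence.

So for large $n$ some graph has all three properties. In it, sets of $t<2+2/\eta$ vertices span forests. For $2+2/\eta\le t\le\gamma n$, they span at most $(1+\eta/2)t\le(1+\eta)(t-1)$ edges. $\square$

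## B Appendix: The Upper Bound for One Round

The argument is Halperin's [Hal02]. Let $G$ have maximum degree at most $\Delta$, and let $y\in P_1(G)$. Write a witnessing protection matrix as the Gram matrix of vectors $\mathbf b_0$ and $\mathbf b_v$. The condition $Y_u\in IS(G)$ forces $Y_{uv}=0$ on edges. So the vectors $\mathbf c_v=2\mathbf b_v-\mathbf b_0$ have unit length and satisfy
$$\|\mathbf c_u+\mathbf c_v\|^2=4(1-y_u-y_v)\qquad\text{for every edge }uv.$$

Let $L=\ln\Delta$. Choose $t$ so that a standard Gaussian exceeds $t$ with probability $3\ln L/L$. For large $\Delta$ we have $t^2=(2-o(1))\ln L$ and $t^2\le2\ln L$. Put
$$\varepsilon=\frac{t^2}{4(L+\ln L)},\qquad V_+=\{v:y_v>\tfrac12+\varepsilon\},\qquad V_0=\{v:|y_v-\tfrac12|\le\varepsilon\}.$$
No edge joins $V_+$ to $V_+\cup V_0$.

Choose a standard Gaussian vector $\mathbf g$, and mark $v\in V_0$ if $\langle\mathbf g,\mathbf c_v\rangle\ge t$. Let $I$ consist of $V_+$ and of the marked vertices that have no marked neighbor. Then $I$ is independent.

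For an edge $uv$ inside $V_0$ we have $\|\mathbf c_u+\mathbf c_v\|^2\le8\varepsilon$. So both ends are marked with probability at most $e^{-t^2/(4\varepsilon)}=1/(\Delta L)$. Each $v\in V_0$ thus belongs to $I$ with probability at least $(3\ln L-1)/L\ge4\varepsilon$.

Since $1-4\varepsilon\le(\frac12-\varepsilon)/(\frac12+\varepsilon)$, every vertex $v$ of $G$ satisfies
$$\Pr[v\notin I]\le\frac{1-y_v}{1/2+\varepsilon}.$$
The complement of $I$ is a vertex cover, so the gap is at most $2/(1+2\varepsilon)=2-(2-o(1))\ln L/L$. $\square$
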